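# Local Deterministic Particle Inference Needs Exponentially Many Particles to Exclude Variance Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) underestimates variance in high dimensions, and Ba et al. (2022) traced this to its reuse of one deterministic set of particles. We prove an obstruction for every deterministic algorithm that is *local*, meaning that it sees the target only near its own particles. Fix $\kappa$ and let the dimension $d$ be large. Suppose such an algorithm has a stable equilibrium for $\mathcal N(0,I_d/\kappa)$ with $n\le e^{cd/\kappa}$ particles. Then the same configuration is a stable equilibrium for a strongly log-concave target of condition number at most $4\kappa$ that is exponentially close to $\mathcal N(0,I_d)$, or to any prescribed centered target with curvature in $[1,\kappa]$. A similar obstruction holds for the global minimization of local objectives, such as Stein discrepancies. Neither result limits the running time.

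For isotropic Gaussians we find the exact exponent. As the curvature bounds are relaxed, the number of particles needed to exclude the loss of half the variance approaches $5^{d/2}$ in exponential order. In contrast, $\Theta(d)$ frozen random bits are necessary and sufficient for a dimension-free number of particles. Our bad targets depend on the algorithm, and we do not claim that a randomly initialized run finds the bad equilibrium.

## 1 Introduction

Particle-based inference represents a posterior on $\mathbb R^d$ by $n$ points and improves their positions by optimization. Its appeal over Markov chain Monte Carlo is that the particles can settle into a final configuration that summarizes the target. Examples include SVGD (Liu and Wang, 2016), kernel Stein discrepancy (KSD) descent (Korba et al., 2021) and Stein points (Chen et al., 2018).

In high dimensions the configuration found by SVGD is too narrow (Zhuo et al., 2018). Under a near-orthogonality assumption, Ba et al. (2022) showed that it retains a fraction of order $n/d$ of the variance of an isotropic Gaussian when $n<d$. Their experiments pointed to a *deterministic bias*: the score is always evaluated on the same particles, which are never redrawn. They also examined three remedies. MMD-descent requires integration under the target. Resampling is expensive and random. Damped SVGD is cheap and deterministic, but is calibrated on a Gaussian.

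This leaves a basic question. Is variance collapse a flaw of one update rule, which a better kernel or correction could remove? Or is it a consequence of determinism itself?

**Our Contribution.** We show that no local deterministic design can exclude the collapse over well-conditioned targets with subexponentially many particles.

- In Section 3 we prove a *grafting theorem*. Any two well-conditioned targets, suitably centered, can be joined into a third. It coincides with the first around $e^{cd/\kappa}$ prescribed points and is exponentially close to the second as a distribution.
- In Section 4 we deduce that accurate stable equilibria for a narrow Gaussian become collapsed stable equilibria for a nearly standard Gaussian. For algorithms that globally minimize local objectives, a single output is optimal, within any prescribed tolerance, for an exponentially dense set of centered targets.
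- In Section 5 we compute the exact threshold for isotropic Gaussians in the limit $d^{-1}\log n\to\alpha$. We also show that either $e^{O(d)}$ particles or $O(d)$ random bits remove the obstruction.

Complete proofs are in the appendices.

## 2 Background

### 2.1 Well-conditioned Targets

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants. Throughout, $\kappa\ge1$. Let $\mathcal F(m,L)$ be the set of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. A potential $V$ defines the target $p_V\propto e^{-V}$, and we call $V$ *centered* if $p_V$ has mean zero.

The dimension-averaged variance is $v(p)=d^{-1}\operatorname{tr}\operatorname{Cov}(p)$. For particles $X=(x_1,\dots,x_n)$, we write $v(X)$ for its value on their empirical measure.

For $V\in\mathcal F(m,L)$, the target $p=p_V$ satisfies the following inequalities (Bakry et al., 2014), where $f$ is 1-Lipschitz in the second:

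$$\operatorname{Var}_p f\le \tfrac1m\mathbb E_p|\nabla f|^2,\qquad p(f-\mathbb E_pf\ge t)\le e^{-mt^2/2},\tag{1}$$

$$\tfrac m2W_2^2(q,p)\le \mathrm{KL}(q\|p)\le \tfrac1{2m}\mathbb E_q|\nabla\log(q/p)|^2.\tag{2}$$

Integration by parts gives $\mathbb E_p\nabla V=0$, $\mathbb E_p[y\cdot\nabla V(y)]=d$ and $\mathbb E_p|\nabla V|^2\le Ld$. It follows that $1/L\le v(p)\le1/m$. Moreover,

$$\big|\sqrt{v(q)}-\sqrt{v(p)}\big|\le W_2(q,p)/\sqrt d\le\sqrt{2\,\mathrm{KL}(q\|p)/(md)}.\tag{3}$$

### 2.2 Local Particle Inference Algorithms

A *state* consists of particles $X$ and a vector $w$ of auxiliary variables, such as momenta, weights or kernel parameters.

**Definition 1 (Local Update).** *An update assigns to each potential $V$ a map $\Phi_V$ on states. It is local if $\Phi_U(X,w)=\Phi_V(X,w)$ whenever $U=V$ on a neighborhood of the particles. A stable equilibrium is a Lyapunov stable fixed point of $\Phi_V$.*

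The rule may know $d$ and the curvature bounds. It may use any derivatives of $V$ that exist at the particles, and unlimited computation. Flows and time-dependent rules are handled in the same way.

The definition covers SVGD with any kernel that is fixed or learned from local information, its damped, sliced (Gong et al., 2021) and regularized versions, and KSD descent. It excludes MMD-descent, which integrates under the target.

**Definition 2 (Local Optimization).** *An objective $J_V(X)\in[0,\infty]$ is local if $J_U(X)=J_V(X)$ whenever $U=V$ near $X$. A local optimization algorithm works in rounds. In each round it chooses a local objective and a tolerance $\tau>0$. It receives some nonempty configuration $X$ with $J_V(X)\le\inf J_V+\tau$, together with the germs of $V$ at those points. Its choices and final output are functions of what it has received. It uses $n$ particles if it receives at most $n$ points in total.*

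The infimum is global, and the search for it is free. Global KSD minimization takes one round. Stein points take $n$ rounds of one point each.

Either kind of algorithm may also depend on a *seed* of $\ell$ random bits, drawn once and then held fixed.

## 3 Connecting Two Targets by Grafting

A local algorithm at rest cannot distinguish two potentials that agree around its particles. Our first result shows how little such agreement says about the target.

**Theorem 3 (Grafting).** *Let $d\ge C\kappa$ and $n\le e^{cd/\kappa}$. Let $V,W\in\mathcal F(1,\kappa)$, with $V$ minimized at the origin and $W$ centered. For any $x_1,\dots,x_n\in\mathbb R^d$ there is $U\in\mathcal F(\frac12,2\kappa)$, minimized at the origin, such that*

$$U=V\ \text{ on }\ \bigcup_{i=1}^nB\Big(x_i,\frac{\sqrt d}{200\kappa}\Big),\qquad \mathrm{KL}(p_W\|p_U)\le C\kappa^2e^{-cd/\kappa}.$$

**Remark.** *Nothing is assumed about the particles, not even a bound on their norms. The exponent $d/\kappa$ is optimal up to a constant (Section 5.2).*

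The proof keeps $V$ near the particles and keeps $W$, up to an additive constant, on a typical set of $p_W$. The two pieces have a common convex extension if they satisfy certain pairwise inequalities. These couple a particle to a typical point only through inner products, which are small. The identity $\mathbb E[y\cdot\nabla W(y)]=d$ provides a margin of order $d$ that absorbs them.

## 4 Understanding the Pitfall of Determinism

### 4.1 Collapsed Stable Equilibria

We ask only that the algorithm can come to rest on one Gaussian without greatly overestimating its variance.

**Corollary 4.** *Let $d\ge C\kappa$. Consider a local update with $n$ particles and an $\ell$-bit seed, where $n2^\ell\le e^{cd/\kappa}$. Suppose that for every seed it has a stable equilibrium with $v(X)\le2/\kappa$ for the target $\mathcal N(0,I_d/\kappa)$. Then for every centered $W\in\mathcal F(1,\kappa)$, all these states are stable equilibria for a single $U\in\mathcal F(\frac12,2\kappa)$ with*

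$$\mathrm{KL}(p_W\|p_U)\le C\kappa^2e^{-cd/\kappa}.$$

*In particular, for $p_W=\mathcal N(0,I_d)$, fixed $\kappa$ and $d\to\infty$, we have $v(X)/v(p_U)\le2/\kappa+o(1)$.*

Calibration on Gaussians therefore cannot exclude collapse. Any accurate stable configuration that it produces is inherited by a much wider target.

The loss is larger if the condition number may grow. Take $\ell=0$, $n$ polynomial in $d$, and $\kappa=cd/(4\log(nd))$. The KL bound is then $O(d^{-2})$, and an algorithm satisfying the hypothesis has a stable equilibrium that retains only an $O(\log d/d)$ fraction of the variance.

**Remark.** *Suppose that on $p_U$ the particle variance has the same limit from almost every initial state. Then almost every run collapses, because stability provides open sets of initial states whose variance stays arbitrarily close to $v(X)$. Some hypothesis of this kind is needed for a statement about random initialization (Section 5.3).*

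### 4.2 Global Optimization Does Not Help

One could hope that the bad equilibria are merely poor local minima of a good objective. The next theorem rules this out.

**Theorem 5.** *Let $d\ge C\kappa^3$. Every local optimization algorithm with $n\le e^{cd/\kappa^3}$ particles has one execution with the following property. For every centered $W\in\mathcal F(1,\kappa)$, that execution is valid for some $U\in\mathcal F(\frac12,2\kappa)$, minimized at the origin, with*

$$\mathrm{KL}(p_W\|p_U)\le C\kappa^2e^{-cd/\kappa^3}.$$

The execution is chosen before $W$. For fixed $\kappa$, the same output is thus valid for targets of variance $1+o(1)$ and $1/\kappa+o(1)$. On one of them it errs by a factor of at least $\sqrt\kappa-o(1)$, which is what the constant guess $\kappa^{-1/2}$ achieves.

**Remark.** *Seeds are covered by concatenating the executions for all seeds, which replaces $n$ by $n2^\ell$. Zero tolerance is allowed if the algorithm uses only values and gradients, searches over compact sets, and has objectives that are lower semicontinuous in the positions, values and gradients.*

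### 4.3 Small Stein Discrepancy Does Not Certify the Variance

Finite-particle guarantees for SVGD are commonly stated in KSD. Recall that $\mathrm{KSD}^2(X,p)=n^{-2}\sum_{i,j}k_p(x_i,x_j)$, where the Stein kernel $k_p$ depends on $p$ only through the scores at its two arguments.

**Corollary 6.** *Let $d\ge C\kappa$, $n\le e^{cd/\kappa}$ and $q=\mathcal N(0,I_d/\kappa)$. Fix any base kernel with $\mathbb E_{y\sim q}k_q(x,y)=0$ for all $x$ and $\sigma^2=\mathbb E_qk_q(y,y)<\infty$. There are $n$ particles $X$ and $U\in\mathcal F(\frac12,2\kappa)$ such that*

$$\mathrm{KSD}^2(X,p_U)\le\frac{3\sigma^2}{n},\qquad v(X)\le\frac2\kappa,\qquad \mathrm{KL}(\mathcal N(0,I_d)\|p_U)\le C\kappa^2e^{-cd/\kappa}.$$

For fixed $\kappa\ge4$, an inequality $|v(X)-v(p)|\le\Lambda\,\mathrm{KSD}(X,p)$ valid for all configurations and all targets in this class must therefore have $\Lambda\sigma\ge e^{\Omega(d)}$.

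## 5 Particle Inference in the Exponential Limit

### 5.1 Scaling Limit and Assumptions

Ba et al. (2022) described SVGD through the ratio $d/n$. For the whole class of local algorithms, the relevant ratio is $d^{-1}\log n$.

- **(A1) Exponential Limit.** $d\to\infty$ and $d^{-1}\log n\to\alpha\in[0,\infty)$.
- **(A2) Gaussian Observations.** The constants $0<m<a<L$ are fixed, and $V(x)=a|x|^2/2$.

We ask which variances $1/b$ remain possible for a target in $\mathcal F(m,L)$ that looks like $V$ at the particles.

### 5.2 The Exact Threshold for Isotropic Gaussians

The answer depends on the cross-ratio of $m,a,b,L$. Define

$$\chi=\frac{(a-m)(L-b)}{(L-a)(b-m)},\qquad \alpha^*(b)=\log\frac{\sqrt{1+\chi^2}}{|1-\chi|},$$

with the limiting values $\alpha^*(a)=\infty$ and $\alpha^*(m)=\alpha^*(L)=0$.

**Theorem 7.** *Assume (A2).*

*(i) Let $b\in(m,L)$. For any sequence of configurations satisfying (A1) with $\alpha<\alpha^*(b)$, there are $U_d\in\mathcal F(m,L)$ that equal $V$ near every particle and satisfy*
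$$\mathrm{KL}(\mathcal N(0,I_d/b)\|p_{U_d})\le e^{-\Omega(d)}.$$
*In particular, $v(p_{U_d})\to1/b$.*

*(ii) For every $\alpha>0$ there is a sequence of configurations satisfying (A1) with the following property. If $U_d\in\mathcal F(m,L)$ has the same values and gradients as $V$ at the particles, then every limit point $b$ of $1/v(p_{U_d})$ satisfies $\alpha\le\alpha^*(b)$.*

Part (ii) concerns all targets in the class, with no symmetry assumption.

As $m\to0$ and $L\to\infty$, the cross-ratio tends to the variance ratio $R=a/b$. In exponential order, the number of particles needed to exclude collapse by a factor $R>1$ then tends to

$$\bigg(\frac{\sqrt{R^2+1}}{R-1}\bigg)^{d}.$$

This is $5^{d/2}$ for $R=2$.

The choice $(m,b,a,L)=(\frac12,1,\kappa,2\kappa)$ gives $\chi=(2\kappa-1)^2/\kappa$, so $\alpha^*\sim1/(4\kappa)$ as $\kappa\to\infty$. This proves the optimality claimed after Theorem 3.

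**Remark.** *The threshold is exact within Definition 1. Take a configuration $X^*$ from (ii), padded with polynomially many times more points so that $v(X^*)\to1/a$. Let the update move the particles to $X^*$ and advance a counter whenever the observed values or gradients differ from those of $V$. It has an accurate stable equilibrium for $V$, and it can rest only on targets covered by (ii). The rule is of no practical use, but it shows that the exponent cannot be improved.*

### 5.3 A Modification with Frozen Randomness

The following construction shows that the order of $\ell+\log n$ in Corollary 4 is optimal. It is a standard Langevin chain written as a fixed-point system.

**Proposition 8.** *For every $\kappa$ and $\varepsilon>0$ there is $N_0$ such that, in every dimension, there are local updates of both of the following kinds:*

- *one with at most $N_0$ particles and a seed of at most $N_0d$ bits;*
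- *one with at most $N_02^{N_0d}$ particles and no seed.*

*For every $V\in\mathcal F(1,\kappa)$ minimized at the origin, and every seed, each has a unique equilibrium $X$ and reaches it from any initial state within $N_0$ steps. Moreover, $\mathbb E|v(X)-v(p_V)|\le\varepsilon$.*

By rescaling, this also applies to $\mathcal F(\frac12,2\kappa)$. The deterministic bias can thus be removed without resampling during the run.

The seed can also be stored in auxiliary variables that are drawn at initialization and never changed. The resulting deterministic update is accurate from a random start. Hence Corollary 4 cannot be turned into a statement about random initialization for all local updates.

## 6 Related Works

**Variance Collapse and Guarantees for SVGD.** Zhuo et al. (2018) and Ba et al. (2022) study the collapse of particular update rules. The idea of a deterministic bias is due to the latter. Gorham and Mackey (2017) give conditions under which KSD controls weak convergence. Finite-particle guarantees for SVGD and its regularized version appear in Banerjee et al. (2025), He et al. (2026) and Balasubramanian et al. (2026). Corollary 6 limits what a KSD bound alone can imply in high dimensions.

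Noisy SVGD (Priser et al., 2024) uses fresh randomness and lies outside our model. Randomized sampling on $\mathcal F(1,2)$ with a known minimizer needs only $d^{o(1)}$ queries at constant total variation accuracy (OpenAI, 2026).

**Lower Bounds for Deterministic Algorithms.** The closest earlier results are query lower bounds for volume (Elekes, 1986; Bárány and Füredi, 1987) and integration (Mathé and Novak, 2007; Hinrichs et al., 2014). We take from this literature the principle that subexponentially many points miss almost all of a high-dimensional body.

Those theorems count evaluations, whereas our algorithms may evaluate the target without limit. Our construction also reaches an exponentially small neighborhood of every centered target, retains curvature bounds, and gives an exact exponent for Gaussians.

The view of a resting state as a certificate is familiar from silent self-stabilization (Dolev et al., 1999). The round-by-round selection in Theorem 5 follows the usual adversary argument against NP oracles (see Stockmeyer, 1985). Lemma 9 is the known smooth convex interpolation theorem (Taylor et al., 2017; Azagra and Mudarra, 2017). Proposition 8 combines a standard coupling (Dalalyan, 2017) with the fixed-point view of Langevin paths used in parallel sampling (Anari et al., 2024).

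## 7 Conclusion

A local deterministic method cannot guarantee the variance at all its stable equilibria, or at all its near-optimal configurations, over well-conditioned targets unless it uses exponentially many particles. Changing the kernel, the damping or the objective does not alter this. A guarantee with fewer particles must use something more, such as order $d$ bits of randomness, nonlocal information, or a restricted model class. Our grafted targets need not belong to a given parametric family, and the particle complexity of such families is a natural next question.

## A Proof of the Result in Section 3

### A.1 Joining Two Potentials

Fix $0<m<L$ and put $M=L-m$. For a potential $V$ define

$$s_V(x)=\nabla V(x)-mx,\qquad z_V(x)=x-\frac{s_V(x)}M,$$

$$\varphi_V(x)=V(x)-\frac m2|x|^2-\frac{|s_V(x)|^2}{2M},\qquad \psi_V=s_V\cdot z_V-\varphi_V.$$

For $V\in\mathcal F(m,L)$, the map $s_V$ is $M$-Lipschitz and $z_V$ is 1-Lipschitz. Adding a constant to $V$ raises $\varphi_V$ and lowers $\psi_V$ by that constant.

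Recall that a convex $f$ with $K$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$f(y)-f(x)-\nabla f(x)\cdot(y-x)\ge\frac{|\nabla f(y)-\nabla f(x)|^2}{2K}.\tag{4}$$

**Lemma 9.** *Let $V,W\in\mathcal F(m,L)$.*

*(a) For all $x,y$, we have $s_V(x)\cdot z_V(y)\le\psi_V(x)+\varphi_V(y)$.*

*(b) Let $S,T$ be nonempty sets such that, for all $x\in S$ and $y\in T$,*

$$s_V(x)\cdot z_W(y)-\psi_V(x)\le\varphi_W(y),\qquad s_W(y)\cdot z_V(x)-\varphi_V(x)\le\psi_W(y).\tag{5}$$

*Then some $U\in\mathcal F(m,L)$ has the values and gradients of $V$ on $S$ and those of $W$ on $T$.*

*Proof.* Expanding the definitions turns (a) into (4) for $f=V-\frac m2|\cdot|^2$ and $K=M$.

For (b), attach to each point of $S$ its quadruple $(s,z,\varphi,\psi)$ computed from $V$, and to each point of $T$ the quadruple computed from $W$. Let $G(\zeta)=\sup(s\cdot\zeta-\psi)$, with the supremum over all these quadruples. By (a) and (5), every quadruple satisfies $G(z)=\varphi$, and its own affine function attains the supremum at $z$. Hence $G$ is proper, closed and convex, and $s\in\partial G(z)$. Set

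$$U(x)=\frac m2|x|^2+\min_\zeta\Big\{G(\zeta)+\frac M2|x-\zeta|^2\Big\}.$$

The second term is a Moreau envelope, so it is convex with $M$-Lipschitz gradient. At a point $x$ carrying a quadruple, $M(x-z)=s\in\partial G(z)$, so the minimizer is $z$. The envelope therefore has value $\varphi+|s|^2/(2M)$ and gradient $s$ at $x$, as required. ∎

**Lemma 10.** *Let $U,W\in\mathcal F(m,L)$ have equal gradients on a closed set $T$ with $\eta=p_W(T^c)\le\frac12$. Then $\mathrm{KL}(p_W\|p_U)\le(L/m)^2\eta$.*

*Proof.* Let $D=\operatorname{dist}(\cdot,T)$ and take expectations under $p_W$. Since $|\nabla D|\le\mathbf 1_{T^c}$ almost everywhere, (1) gives $\operatorname{Var}D\le\eta/m$. Cauchy–Schwarz gives $(\mathbb ED)^2\le\eta\,\mathbb ED^2$. Thus $\mathbb ED^2\le2\eta/m$.

The Hessian of $U-W$ lies between $-MI$ and $MI$ almost everywhere, so $|\nabla U-\nabla W|\le LD$. Apply (2) with $p=p_U$ and $q=p_W$. ∎

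### A.2 The Typical Set

In the rest of Appendix A and in Appendix B, take $m=\frac12$ and $L=2\kappa$. Then $\frac32\kappa\le M\le2\kappa$.

**Lemma 11.** *Let $W\in\mathcal F(1,\kappa)$ be centered, let $E$ be a set of at most $2n$ unit vectors, and let $t>0$. After adding a constant to $W$, there is a compact set $T$ with*

$$p_W(T^c)\le4e^{-c_0d/\kappa}+12ne^{-t^2/8},$$

*where $c_0>0$ is universal, on which*

$$\varphi_W,\psi_W\ge\frac d{20},\qquad|z_W|\le3\sqrt d,\qquad|s_W|\le2\sqrt{\kappa d},$$

$$|e\cdot z_W|\le t,\qquad|e\cdot s_W|\le t\sqrt\kappa\qquad(e\in E).$$

*Proof.* Let $y\sim p_W$, $g=\nabla W(y)$ and $Q=|y|^2/4+|s_W(y)|^2/(2M)$. Then

$$\varphi_W=W-Q,\qquad\psi_W=y\cdot g-W-Q.\tag{6}$$

We control the three terms in turn.

*The term $Q$.* Strong convexity and smoothness give $(\Delta g-\Delta y)\cdot(\kappa\Delta y-\Delta g)\ge0$ for the increments between any two points (Nesterov, 2004, Theorem 2.1.12). Averaging over two independent samples gives $\mathbb E|g|^2+\kappa\mathbb E|y|^2\le(\kappa+1)d$. Hence

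$$\mathbb EQ=\frac{\kappa\mathbb E|y|^2+\mathbb E|g|^2-d}{2M}\le\frac d3.$$

The squared Lipschitz constant of $\sqrt Q$ is at most $\frac14+\kappa^2/(2M)\le\kappa$. By (1), $Q\le0.4d$ outside an event of probability $e^{-cd/\kappa}$. This bound implies $|y|^2\le2d$ and the stated bounds on $|z_W|$ and $|s_W|$.

*The term $W$.* Let $H=\sqrt{W-\min W}$. By (4), $H$ is $\sqrt{\kappa/2}$-Lipschitz. If $y^*$ minimizes $W$, convexity gives $\mathbb EH^2\le\mathbb E[g\cdot(y-y^*)]=d$. Outside an event of probability $2e^{-cd/\kappa}$ we have $|H-\mathbb EH|\le\sqrt d/100$, and therefore $|H^2-(\mathbb EH)^2|\le d/40$. Normalize $W$ so that $\min W+(\mathbb EH)^2=0.475d$. Outside that event, $0.45d\le W\le0.5d$.

*The term $y\cdot g$.* For $\lambda>0$, a change of variables and smoothness give

$$(1+\lambda)^{-d}=\mathbb Ee^{W(y)-W((1+\lambda)y)}\ge\mathbb Ee^{-\lambda y\cdot g-\kappa\lambda^2|y|^2/2}.$$

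Using $\log(1+\lambda)\ge\lambda-\lambda^2/2$ and taking $\lambda=1/(60\kappa)$, we obtain

$$\mathbb P\big(y\cdot g<0.95d,\ |y|^2\le2d\big)\le e^{-\lambda d/20+3\kappa\lambda^2d/2}=e^{-d/(2400\kappa)}.$$

Outside these exceptional events, (6) gives $\varphi_W,\psi_W\ge d/20$.

*Projections.* For a unit vector $e$, the functions $e\cdot z_W$ and $e\cdot y$ have mean zero and are 1-Lipschitz. Each exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. For real $\lambda$,

$$1=\mathbb Ee^{W(y)-W(y-\lambda e)}\ge\mathbb Ee^{\lambda e\cdot g-\kappa\lambda^2/2},$$

so $\mathbb P(|e\cdot g|>t\sqrt\kappa/2)\le2e^{-t^2/8}$. Since $s_W=g-y/2$, the two projection bounds fail for a given $e$ with probability at most $6e^{-t^2/8}$.

Let $T$ be the set on which $Q\le0.4d$ and all the stated inequalities hold. It is compact, and a union bound finishes the proof. ∎

### A.3 Proof of Theorem 3

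We may assume $V(0)=0$, since a constant can be added back to $U$. The function $f=V-|x|^2/4$ is convex, has $(M/2)$-Lipschitz gradient, and satisfies $f\ge|x|^2/4$. Applying (4) between $0$ and $x$ in both orders gives

$$f\ge|s_V|^2/M,\qquad s_V\cdot x-f\ge|s_V|^2/M.$$

Now $\varphi_V=f-|s_V|^2/(2M)$, $\psi_V=s_V\cdot x-f-|s_V|^2/(2M)$ and $|z_V|\le|x|$. Therefore

$$\varphi_V\ge\frac{|z_V|^2}8,\qquad\psi_V\ge\frac{|s_V|^2}{4\kappa}.\tag{7}$$

Put $x_0=0$, $s_i=s_V(x_i)$ and $z_i=z_V(x_i)$. Let $E$ consist of the directions of the nonzero $s_i$ and $z_i$. Take $T$ from Lemma 11 with $t^2=d/(200\kappa)$. Let $S=\bigcup_{i=0}^nB(x_i,r)$, where $r=\sqrt d/(200\kappa)$.

For $x\in B(x_i,r)$ we have $|s_V(x)-s_i|\le\kappa r$, and so $|s_V(x)|^2\ge|s_i|^2/2-\kappa^2r^2$. For $y\in T$, (7) gives

$$\begin{aligned}s_V(x)\cdot z_W(y)-\psi_V(x)&\le t|s_i|-\frac{|s_i|^2}{8\kappa}+3\kappa r\sqrt d+\frac{\kappa r^2}4\\&\le2\kappa t^2+3\kappa r\sqrt d+\frac{\kappa r^2}4<\frac d{20}.\end{aligned}$$

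Likewise $|z_V(x)-z_i|\le r$, so

$$\begin{aligned}s_W(y)\cdot z_V(x)-\varphi_V(x)&\le t\sqrt\kappa\,|z_i|-\frac{|z_i|^2}{16}+2r\sqrt{\kappa d}+\frac{r^2}8\\&\le4\kappa t^2+2r\sqrt{\kappa d}+\frac{r^2}8<\frac d{20}.\end{aligned}$$

Thus (5) holds. With $c=\min\{c_0,1/3200\}$ we have $p_W(T^c)\le16e^{-cd/\kappa}$, which is at most $\frac12$ when $d\ge C\kappa$. Lemma 9 provides $U$, with $\nabla U(0)=0$, and Lemma 10 bounds the KL divergence. ∎

## B Proof of Results in Section 4

**Proof of Corollary 4.** Apply Theorem 3 with $V=\kappa|x|^2/2$ to the union of the equilibrium configurations over all seeds. By locality, $\Phi_U=\Phi_V$ on a neighborhood of each of these states. Being a fixed point and being Lyapunov stable depend only on the map in such a neighborhood. The last claim follows from (3). ∎

**Proof of Theorem 5.** We need a class of potentials that is closed under grafting. Let $R=12\sqrt{\kappa d}$ and

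$$\mathcal G=\Big\{V\in\mathcal F(\tfrac12,2\kappa):\ V(0)=0,\ \nabla V(0)=0,\ V(x)=\tfrac12|x|^2\text{ for }|x|\ge R\Big\}.$$

*Step 1: grafting inside $\mathcal G$.* Let $V\in\mathcal G$, let $x_1,\dots,x_n$ be any points, and let $W\in\mathcal F(1,\kappa)$ be centered. We show that some $U\in\mathcal G$ equals $V$ near the points and satisfies the KL bound of the theorem.

Take $T$ from Lemma 11, with $E$ the directions of the nonzero $s_V(x_i)$ and $z_V(x_i)$, and with $t=d/(80\kappa R)$. We check (5) for $y\in T$ and three kinds of points $x$.

- If $x=0$, both left sides vanish.
- If $|x|\ge R$, then $s_V=x/2$, $z_V=(1-\frac1{2M})x$ and $\varphi_V=\psi_V\ge|x|^2/6$. Both left sides are at most $2\sqrt{\kappa d}\,|x|-|x|^2/6\le0$.
- If $x=x_i$ and $|x_i|\le R$, then $|s_V(x)|\le2\kappa R$ and $|z_V(x)|\le R$. Lemma 9(a), with one point at the origin, gives $\varphi_V,\psi_V\ge0$. Both left sides are therefore at most $2\kappa Rt=d/40$. Since $T$ is compact, (5) persists on a small ball around $x_i$.

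Let $S$ consist of the origin, the region $|x|\ge R$ and these small balls. It contains a neighborhood of every $x_i$, and Lemma 9 gives $U\in\mathcal G$. Since $t^2$ is a universal multiple of $d/\kappa^3$, suitable constants give $p_W(T^c)\le16e^{-cd/\kappa^3}\le\frac12$. Lemma 10 completes this step.

*Step 2: choosing the execution.* Let $\mathcal G_0=\mathcal G$. Suppose the first $j-1$ rounds have been fixed and all members of a nonempty class $\mathcal G_{j-1}$ have the germs revealed so far. The next objective $J^j$ and tolerance $\tau_j$ are then determined. Choose $V_j\in\mathcal G_{j-1}$ and $X_j$ with

$$J^j_{V_j}(X_j)\le\inf_{V\in\mathcal G_{j-1}}\inf_XJ^j_V(X)+\tau_j.$$

Return $X_j$ with the germs of $V_j$. Let $\mathcal G_j$ consist of the members of $\mathcal G_{j-1}$ that equal $V_j$ near $X_j$. For every $U\in\mathcal G_j$, locality gives

$$J^j_U(X_j)=J^j_{V_j}(X_j)\le\inf_XJ^j_U(X)+\tau_j.$$

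The algorithm stops after some $K\le n$ rounds, and this execution is valid for every member of $\mathcal G_K$.

Given $W$, apply Step 1 to $V_K$ and all the returned points. The resulting $U$ lies in $\mathcal G_K$, which proves the theorem.

For the zero-tolerance remark, define $\mathcal G_j$ by agreement of values and gradients. These classes are compact in $C^1_{\rm loc}$ by the Arzelà–Ascoli theorem, so the joint infimum is attained. ∎

**Proof of Corollary 6.** Draw the particles independently from $q$. Then $\mathbb E\,\mathrm{KSD}^2(X,q)=\sigma^2/n$ and $\mathbb Ev(X)\le1/\kappa$. By Markov's inequality, some realization has both $\mathrm{KSD}^2(X,q)\le3\sigma^2/n$ and $v(X)\le2/\kappa$. Apply Theorem 3 with $V=\kappa|x|^2/2$ and $W=|x|^2/2$. The scores at the particles are unchanged, so the KSD is unchanged. ∎

## C Proof of Results in Section 5

In C.1 and C.2 we use the notation of A.1 with the constants $m,L$ of (A2). For $V=a|x|^2/2$,

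$$z_V(x)=\frac{L-a}Mx,\qquad s_V=Az_V,\qquad\varphi_V=\psi_V=\frac A2|z_V|^2,\qquad A=\frac{(a-m)M}{L-a}.$$

Let $\Gamma(b)=2\chi/(1+\chi^2)$, extended continuously to $[m,L]$. Then $\Gamma(b)=1-e^{-2\alpha^*(b)}$.

### C.1 Proof of Theorem 7(i)

Choose $\rho\in(0,1)$ with $1-e^{-2\alpha}<\rho^2<\Gamma(b)$, and put $\delta=\frac12(1-\rho^2/\Gamma(b))$. Define the compact set

$$T=\Big\{y:\ \Big|\frac{b|y|^2}d-1\Big|\le\delta,\quad y\cdot x_i\le\rho|y||x_i|\ \text{ for all }i\Big\}.$$

A spherical cap $\{\theta:\theta\cdot e\ge\rho\}$ has normalized measure at most $(1-\rho^2)^{(d-1)/2}$. Together with the chi-square tail bound, this gives

$$\mathcal N(0,I_d/b)(T^c)\le2e^{-\delta^2d/8}+n(1-\rho^2)^{(d-1)/2}=e^{-\Omega(d)}.$$

Let $W=b|y|^2/2+\beta$, with $\beta$ chosen below. Then $s_W=Bz_W$, where $B=(b-m)M/(L-b)=A/\chi$. Put $u=B|z_W(y)|^2/2$, so that $\varphi_W=u+\beta$ and $\psi_W=u-\beta$. Let $u_0>0$ be the value of $u$ at $|y|^2=d/b$. On $T$ we have $|u-u_0|\le\delta u_0$.

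Fix $y\in T$ and write $z=z_V(x_i)$ and $z'=z_W(y)$. These are positive multiples of $x_i$ and $y$, so $z\cdot z'\le\rho|z||z'|$. Maximizing over $|z|$ bounds the two left sides of (5):

$$Az\cdot z'-\tfrac A2|z|^2\le\rho^2\chi u,\qquad Bz\cdot z'-\tfrac A2|z|^2\le\rho^2u/\chi.$$

The margins in (5) are therefore at least $(1-\rho^2\chi)u+\beta$ and $(1-\rho^2/\chi)u-\beta$.

Take $\beta=\rho^2u_0(\chi-\chi^{-1})/2$. At $u=u_0$ both expressions equal $u_0(1-\rho^2/\Gamma(b))=2\delta u_0$. Their slopes in $u$ have absolute value at most one, because $\rho^2(\chi+\chi^{-1})<2$. Both are thus at least $\delta u_0>0$ on $T$.

By compactness of $T$, (5) holds on small balls around the particles. Lemmas 9 and 10 give $U_d$ and the KL bound, and (3) gives $v(p_{U_d})\to1/b$. ∎

### C.2 Proof of Theorem 7(ii)

Let $\rho=\sqrt{1-e^{-2\alpha}}$. By the sphere covering theorem (Wyner, 1967), there is a set $\mathcal C$ of $e^{\alpha d+o(d)}$ unit vectors such that every unit vector has inner product at least $\rho$ with some member of $\mathcal C$. Take as particles the points $x$ with

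$$z_V(x)=te,\qquad e\in\mathcal C,\quad t\in\{0,1,\dots,d\}.$$

These configurations satisfy (A1).

Let $U\in\mathcal F(m,L)$ share the values and gradients of $V$ at the particles. Let $y\sim p_U$, $z=z_U(y)$ and $s=s_U(y)$. Apply Lemma 9(a) to $U$, between $y$ and a particle, in both orders. Optimizing over $e$ gives

$$\varphi_U(y)\ge\max_t\Big(At\rho|z|-\frac{At^2}2\Big),\qquad\psi_U(y)\ge\max_t\Big(t\rho|s|-\frac{At^2}2\Big).$$

In the first maximum, take the integer nearest to $\rho|z|$ if $|z|\le d$, and $t=0$ otherwise. Treat the second in the same way, with $|s|/A$ in place of $|z|$. Since $\varphi_U+\psi_U=s\cdot z$,

$$s\cdot z\ge\frac{\rho^2A}2\Big(|z|^2-\frac{|z|^4}{d^2}\Big)+\frac{\rho^2}{2A}\Big(|s|^2-\frac{|s|^4}{A^2d^2}\Big)-\frac A4.$$

The origin is a particle, so $\nabla U(0)=0$. Hence $|z|\le|y|$, $|s|\le M|y|$ and $y\cdot\nabla U\ge m|y|^2$. Integration by parts gives $m\mathbb E|y|^2\le d$ and $m\mathbb E|y|^4\le(d+2)\mathbb E|y|^2$, so $\mathbb E|y|^4=O(d^2)$. Uniformly in $U$, therefore,

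$$\mathbb E[s\cdot z]\ge\frac{\rho^2}2\Big(A\,\mathbb E|z|^2+\frac{\mathbb E|s|^2}A\Big)-O(1).\tag{8}$$

Put $b=1/v(p_U)\in[m,L]$, $\mu=\mathbb Ey$, $\bar y=y-\mu$ and $\xi=\nabla U(y)-b\bar y$. Then $\mathbb E|\bar y|^2=d/b$, $\mathbb E\xi=0$ and $\mathbb E[\xi\cdot\bar y]=0$. Thus $\bar y,\mu,\xi$ are mutually orthogonal in $L^2(p_U)$, and

$$Mz=(L-b)\bar y+L\mu-\xi,\qquad s=(b-m)\bar y-m\mu+\xi.$$

With $P=(L-b)/M$ and $N=b-m$, it follows that

$$\mathbb E|z|^2\ge P^2\frac db,\qquad\mathbb E|s|^2\ge N^2\frac db,\qquad\mathbb E[s\cdot z]\le PN\frac db.$$

The quantity $AP^2+N^2/A$ is bounded away from zero for $b\in[m,L]$. Substituting into (8) gives

$$\rho^2\le\frac{2PN}{AP^2+N^2/A}+O(1/d)=\Gamma(b)+O(1/d).$$

By continuity of $\Gamma$, every limit point $b$ satisfies $\alpha\le\alpha^*(b)$. ∎

### C.3 Proof of Proposition 8

Fix a step $h\le1/\kappa$ and integers $K,N$. Split the real line into $2^j$ intervals of equal standard Gaussian probability, and replace a Gaussian variable by its conditional mean on the interval containing it. For some $j=j(h)$ the $L^2$ error is at most $h$. A seed of $jKNd$ bits thus specifies independent quantized Gaussian vectors $\xi_{k,i}$ for $0\le k<K$ and $1\le i\le N$.

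The particles are $x_{k,i}$ for $1\le k\le K$, with $x_{0,i}=0$ held fixed. Update them simultaneously by

$$x_{k+1,i}\leftarrow x_{k,i}-h\nabla V(x_{k,i})+\sqrt{2h}\,\xi_{k,i},$$

using $\nabla V(0)=0$ when $k=0$. The update is local and triangular, so it reaches its unique fixed point in $K$ steps.

Couple each chain of this fixed point to an independent stationary diffusion $dy_t=-\nabla V(y_t)\,dt+\sqrt2\,dB_t$ whose normalized Brownian increments quantize to the $\xi_{k,i}$. Over a time of at most $h$, the diffusion moves by at most $h\sqrt{\kappa d}+\sqrt{2hd}\le3\sqrt{hd}$ in $L^2$. The gradient step is $(1-h)$-Lipschitz. The $L^2$ distance $e_k$ between the chain at step $k$ and the diffusion at time $kh$ therefore satisfies

$$e_0\le\sqrt d,\qquad e_{k+1}\le(1-h)e_k+5\kappa h^{3/2}\sqrt d.$$

Consequently,

$$\Delta^2:=\frac1{Kd}\sum_{k=1}^Ke_k^2\le\frac2{Kh}+50\kappa^2h.$$

Let $Y$ be the configuration of diffusion values and $\mu$ the mean of $p_V$. Under $p_V$ we have $\mathbb E|y-\mu|^2\le d$, and (1) gives $\operatorname{Var}(|y-\mu|^2/d)\le4$. Since the $N$ diffusions are independent,

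$$\mathbb E|v(Y)-v(p_V)|\le2/\sqrt N+1/N,\qquad\mathbb Ev(Y)\le1.$$

The first inequality in (3), which holds for any two measures, now yields

$$\mathbb E|v(X)-v(p_V)|\le2\Delta+\Delta^2+3/\sqrt N.$$

This is at most $\varepsilon$ for suitable $h,K,N$ depending only on $\kappa$ and $\varepsilon$.

For the version without a seed, run all $2^{jKNd}$ seeds side by side. The empirical measure at equilibrium is the average over $k$ of the laws of $x_{k,1}$. Its $W_2$ distance from $p_V$ is at most $\Delta\sqrt d$, so the variance error is at most $2\Delta+\Delta^2$. Take $N_0=jKN$. ∎
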